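# WHEN AGGREGATION SUFFICES: A MEMORY DICHOTOMY FOR DELAYED MULTIMODAL EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that tracks a changing state from delayed multimodal uploads can store the whole timeline or compress it into a few running sums. We study when compression loses almost nothing, for linear-Gaussian systems with arbitrary delays and missing modalities over $T$ rounds. Suppose every unit-modulus eigenvalue of the transition is a semisimple root of unity, as for stable, random-walk and seasonal dynamics. Then every finite family of modalities falls into one of two classes. Either $O(\log T)$ running sums match the error covariance of the full-memory Bayes filter within any fixed factor $1+\epsilon$, or every server, however nonlinear, needs $\Omega(T)$ bits once $\epsilon$ is small. A linear-algebraic test decides the class: memory is linear exactly when some modalities jointly sense motion along a direction in which they cannot sense position. In both classes, logarithmically many sums achieve a constant factor. For every other transition of spectral radius at most one, two scalar modalities can force polynomial memory at any constant factor. The upper bounds rest on a maximum principle that identifies the worst-case gain of the random-walk Kalman filter with the radius of Kaczmarz orbits.

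## 1 INTRODUCTION

In multimodal federated learning, uploads received together may describe different times and different directions of a latent state. Anonymous (2027) call this *modality-conditioned temporal misalignment*. They show that a scalar age weight cannot change the direction of the bias of a stale upload. Their method, FedLWM, instead inserts each upload at its own timestamp, and stores a conditional distribution for each time slice that leaves its window. Its memory therefore grows with the longest delay it supports.

This leaves open whether the timeline is needed. Scalar weighting is only one kind of aggregation, and its failure does not exclude other small summaries. The difficulty for any summary is that the value of an old upload depends on uploads that have not yet arrived. A reading may be useless today and decisive tomorrow, when a slow modality reports on the same instant.

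We answer the question for known linear-Gaussian dynamics, where the benchmark is the exact Bayes filter. The obstruction is a configuration that we call an **odometer**: a group of modalities that detects velocity along a direction without detecting position along it. It can arise from two modalities that are each harmless alone.

**Contributions.** (i) **Memory is logarithmic or linear.** For the transitions described in the abstract, which we call *tame*, we classify every finite family of modalities. Without an odometer, logarithmically many sums are nearly Bayes-optimal on every schedule. With one, linear memory is necessary. (ii) **Tameness is the exact boundary.** Constant-factor optimality in polylogarithmic memory is possible for all modality families if and only if the transition is tame. (iii) **No excitation is needed.** A sharp maximum principle bounds the gain of the filter over all schedules. For random walks it gives an aggregator whose number of bins is matched by a lower bound in horizon, accuracy and modality geometry.

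## 2 RELATED WORK

**Filtering with Late Evidence.** Exact out-of-sequence updates use retrodiction or a stored window of past states (Bar-Shalom, 2002; Challa et al., 2002; Koch & Govaers, 2011). The closest work on memory is that of Zhang et al. (2005), who determine the storage required by two optimal linear updates. Exact fusion of local tracks presupposes knowledge of the other nodes' measurement models (see Reinhardt et al., 2012). Cheaper methods approximate the update (Bar-Shalom et al., 2004), select uploads (Oreshkin et al., 2011), or weight by age (Xie et al., 2019; Shulami & Sigalov, 2020). Filter forgetting limits the effect of old uploads (Karjalainen et al., 2023), but a random walk under an arbitrary schedule has no uniform forgetting rate. We know of no earlier sublinear-memory guarantee of relative optimality over all schedules for such systems, and no classification covering arbitrary approximate servers.

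**Tools from Other Areas.** Geometrically growing time bins are standard for streaming sums (Datar et al., 2002; Cohen & Strauss, 2003). Boundedness of successive projections is due to Aharoni et al. (1984) and Meshulam (1996). We include a proof based on a contraction estimate in the style of Meany (1969). The static counterpart of our maximum principle is the weighted least-squares bound of Stewart (1989), and our proof uses the invariant-convex-set method (Ouhabaz, 1996). The matrices $D_s$ below are correctors in the sense of homogenization (Bensoussan et al., 1978). Lemma 3 is a Gaussian version of the information argument for the index problem (see Kremer et al., 1999).

## 3 MOTIVATION

### 3.1 PROBLEM FORMULATION

A *network* consists of a matrix $A\in\mathbb R^{d\times d}$ of spectral radius at most one, a covariance $Q\succ0$, and finitely many modality matrices $C_m$. The state and the uploads satisfy

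$$z_0=0,\qquad z_s=Az_{s-1}+w_s,\qquad y_i=C_{m_i}z_{s_i}+\xi_i, \tag{1}$$

with independent $w_s\sim\mathcal N(0,Q)$ and $\xi_i\sim\mathcal N(0,I)$. Sensors that are read jointly with correlated noise count as one modality after whitening.

A *schedule* specifies the pairs $(s_i,m_i)$, their arrival rounds in $[s_i,T]$, and their order. It is arbitrary, does not depend on the noise, and is not announced in advance. Each upload carries its pair $(s_i,m_i)$. Several clients may report the same pair. Only to count bits, we allow at most $T$ copies of each.

An *$S$-bit server* knows the network and the current round, reads uploads one at a time, and retains $S$ bits between them. Its computation and randomness are unrestricted. Let $P_t$ be the conditional covariance of $z_t$ given all uploads received through round $t$. A server is *$\rho$-optimal* if

$$\mathbb E(\widehat z_t-z_t)(\widehat z_t-z_t)^\top\preceq\rho P_t\qquad\text{for every schedule and every }t\le T. \tag{2}$$

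This guarantee covers every linear readout and passes to the forecasts $A^\Delta\widehat z_t$. Let $S_\rho(T)$ be the least $S$ for which such a server exists. Storing counts and sums for every pair $(s,m)$ gives $S_\rho(T)=O(T\log T)$ for fixed $\rho>1$.

### 3.2 THE CORE FAILURE: ODOMETERS

Call $A$ **tame** if each eigenvalue of modulus one is a semisimple root of unity. For tame $A$, let $\Pi$ be the spectral projector for these eigenvalues, let $k$ be its rank, and choose $q\ge1$ with $A^q\Pi=\Pi$. Factor $\Pi=U_0V_0$ with $V_0U_0=I_k$, and set

$$U_s=U_0(V_0AU_0)^s,\qquad V_s=(V_0AU_0)^{-s}V_0 .$$

These matrices are $q$-periodic. Choose the basis so that $q^{-1}\sum_{s=1}^qV_sQV_s^\top=I_k$. The *trend* $b_s=V_sz_s$ has independent increments $V_sw_s$, and $z_s-U_sb_s$ has bounded variance. Define the $q$-periodic matrices

$$D_s=U_s\sum_{r=1}^s(V_rQV_r^\top-I)+\sum_{j\ge0}A^j(I-\Pi)QV_{s-j}^\top. \tag{3}$$

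A *type* is a pair $\sigma=(m,p)$ of a modality and a phase $p\in\{1,\dots,q\}$. Upload $i$ has type $(m_i,p)$ with $p\equiv s_i\pmod q$. Put $H_\sigma=C_mU_p$ and $G_\sigma=C_mD_p$. For a set $\mathcal O$ of types, stack these vertically to form $H_{\mathcal O}$ and $G_{\mathcal O}$.

**Definition 1 (Odometer).** A nonempty set $\mathcal O$ of types is an *odometer* if

$$G_{\mathcal O}(\ker H_{\mathcal O})\not\subseteq\operatorname{range}H_{\mathcal O}. \tag{4}$$

To interpret this, note that the noise input $w_s=QV_s^\top g$ sustains the motion $z_s=U_s(sg+x)+D_sg$ with trend velocity $g$. If $H_{\mathcal O}g=0$, the types in $\mathcal O$ cannot see position along $g$. Condition (4) says that, for some such $g$, no offset $x$ hides the velocity from them.

### 3.3 TWO OBSTACLES: AMPLIFICATION AND FAST INFORMATION

**Amplification.** Merging nearby timestamps perturbs the readings. The Bayes filter may subtract nearly parallel modalities to recover a weakly observed direction, and such subtractions could compound over time. Theorem 1 bounds their total effect.

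**Fast information.** The Bayes filter can also use stable and seasonal fluctuations, which merged bins discard. We must show that, without an odometer, no schedule turns these fluctuations into a lasting advantage. This is Lemma 7.

## 4 AGE-BINNED AGGREGATION

Let $A$ be tame. The aggregator has a resolution $B\ge8$, an exact window $J$, and inflation parameters $\eta,\kappa>0$.

### 4.1 BINS

At round $t$, call a dyadic interval $I=\{(j-1)2^l+1,\dots,j2^l\}\subseteq[t]$ *admissible* if

$$|I|=1\qquad\text{or}\qquad B|I|\le t-J-\max I.$$

The *bins* are the maximal admissible intervals. For each bin and type, the server stores the number of uploads and the sum of their values.

Admissible intervals stay admissible, so bins only merge, and merging adds their contents. A bin with $\max I\le t-J$ has an inadmissible parent, so $t-J-\max I<(2B+1)|I|$. Hence there are $O(B)$ such bins of each length, and $O(J+B\log T)$ bins in total. The summary is additive across clients and independent of arrival order.

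### 4.2 TREND FILTER

In the *pure model*, $b_s$ is a standard Gaussian random walk from $b_0=0$, and an upload of type $\sigma$ equals $H_\sigma b_s+\xi$. Fix a cut $n\ge t-J$ and take the received uploads with $s_i\le n$. Move each timestamp to the right end of its bin. Let $(\bar b_n,\bar P_n)$ be the pure model's posterior mean and covariance of $b_n$ for these data. Both are computable from the summary.

### 4.3 STATE ESTIMATE

If $t\le J$, run the exact Kalman filter. Otherwise, for each $n\in\{t-J,\dots,t-1\}$, start the Kalman filter of (1) at time $n$ with mean $U_n\bar b_n$ and covariance

$$\widehat P_n=(1+\eta)^2U_n\bar P_nU_n^\top+\kappa I. \tag{5}$$

Run it to time $t$ on the uploads with $s_i>n$, all of which lie in singleton bins. Output the average of the $J$ estimates.

## 5 THEORETICAL ANALYSIS

For a finite set $\mathcal H\subset\mathbb R^k$, consider the points reachable from $0$ by finitely many orthogonal projections onto hyperplanes $\{x:h^\top x=y\}$ with $h\in\mathcal H\setminus\{0\}$ and $|y|\le1$. The *Kaczmarz radius* $\Lambda$ is the supremum of their norms. Write $\bar\Lambda=\max\{1,\Lambda\max_{h\in\mathcal H}\|h\|\}$. For a tame network, $\mathcal H$ is the set of rows of the matrices $H_\sigma$. All proofs are in Appendix B.

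**Theorem 1 (Maximum Principle).** *The radius $\Lambda$ is finite. For a standard Gaussian random walk $b$ from $0$ and any finite collection of readings $y_i=h_i^\top b_{s_i}+\xi_i$, with $h_i\in\mathcal H$ and independent standard Gaussian noise,*

$$\|\mathbb E[b_n\mid y]\|_2\le\Lambda\|y\|_\infty\qquad\text{for all }n\text{ and }y.$$

*No smaller constant is valid for all such collections.*

**Theorem 2 (Memory Dichotomy).** *Fix a network with tame $A$. Constants may depend on the network.*

(i) *If there is no odometer, then for every $\epsilon\in(0,1]$ the aggregator is $(1+\epsilon)$-optimal with $O(\epsilon^{-1}\log T+\epsilon^{-6})$ bins. In particular, $S_{1+\epsilon}(T)=O_\epsilon(\log^2T)$.*

(ii) *If there is an odometer, then $S_{1+\epsilon_0}(T)=\Omega(T)$ for some $\epsilon_0>0$.*

(iii) *In either case, $O(\log T)$ bins and $O(\log^2T)$ bits suffice for $2\rho_0$-optimality, where $\rho_0=\max\{1,\max_s\|U_s^\top Q^{-1}U_s\|\}$ depends only on $(A,Q)$.*

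**Theorem 3 (Necessity of Tameness).** *Let $Q\succ0$ be arbitrary.*

(i) *If $A$ has a Jordan block of size $r\ge2$ at a root of unity, there are two scalar modalities for which $S_\rho(T)=\Omega_\rho(T^{1-1/(2r-1)})$ for every $\rho\ge1$.*

(ii) *If $A$ has a unit-modulus eigenvalue that is not a root of unity, there is one scalar modality for which, for every $\rho\ge1$, $S_\rho(T)=\Omega_\rho(T^{1/3})$ along infinitely many $T$.*

*Consequently, $A$ is tame if and only if every finite modality family admits a constant-factor server with polylogarithmic memory.*

**Theorem 4 (Sharp Resolution for Random Walks).** *Let $\epsilon\in(0,1]$. If $A=I$, then $O(\bar\Lambda^2\epsilon^{-1}\log T)$ bins suffice for $(1+\epsilon)$-optimality. Conversely, for $A=Q=I_2$ and the modalities $(1,0)$ and $(1,\delta)$ with $0<\delta\le1/8$, we have $\bar\Lambda=\Theta(1/\delta)$ and*

$$S_{1+\epsilon}(T)=\Omega(\bar\Lambda^2\epsilon^{-1}\log T)\qquad\text{for }T\ge T_0(\epsilon,\delta).$$

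*The implied constants are absolute.*

For these networks, the upper and lower bounds differ only by the $O(\log T)$ bits used to store each bin.

## 6 EXAMPLES

**Complete views.** If every $H_\sigma$ has full column rank, the kernels in (4) are trivial and there is no odometer. This includes all stable systems, where $k=0$.

**Random walks.** If $A=I$, then $D_s=0$. Thus no family of partial views forms an odometer, whatever the correlations in $Q$. Directional staleness alone does not make a timeline necessary.

**Pairwise differences.** Let $A=Q=I_d$, and let the modalities read differences of two coordinates. Consider the polytope given by $\sum_ix_i=0$ and $\sum_{i\in E}x_i\le f(|E|)$ for all $E\subseteq[d]$, where $f(l)=l(d-l)/2$. Projection onto $\{x_i-x_j=y\}$ with $|y|\le1$ preserves it. Indeed, a set of size $l$ containing exactly one of $i,j$ has new sum at most $\frac12[f(l-1)+f(l+1)+1]=f(l)$. Hence $\Lambda\le d^{3/2}$, and $O(d^3\epsilon^{-1}\log T)$ bins suffice.

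**A cross-modal odometer.** Let $z=(p,p',v)$ and $Q=I$, with

$$p_s=p_{s-1}+w_s^1,\qquad p'_s=p'_{s-1}+v_{s-1}+w_s^2,\qquad v_s=w_s^3.$$

The trend is $(p,(p'+v)/\sqrt2)$. For the modalities $p$ and $p+v$,

$$H=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad G=\begin{pmatrix}0&0\\0&1/\sqrt2\end{pmatrix}.$$

Neither row alone satisfies (4), but the pair does. Each modality can be handled with $O(\log^2T)$ bits, while together they require $\Omega(T)$.

## 7 CONCLUSION

For tame dynamics, near-optimal assimilation of late evidence requires a timeline exactly when the modalities contain an odometer. Outside the tame class, even constant-factor assimilation can require polynomial memory. These results assume a known Gaussian model with $Q\succ0$, and the constants may grow rapidly with dimension. For non-tame transitions, we do not classify individual modality families or show that the exponents in Theorem 3 are tight.

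## A NOTATION AND CONVENTIONS

Unless stated otherwise, $\lesssim$, $\gtrsim$, $O$ and $\Omega$ hide constants that depend only on the network. We write $\|x\|_M^2=x^\top Mx$. Entropies are in nats.

For tame $A$, choose $\lambda\in(0,1)$ with $\|A^j(I-\Pi)\|\lesssim\lambda^j$. The definitions give

$$AU_{s-1}=U_s,\qquad A^{s-r}\Pi=U_sV_r,\qquad D_s-AD_{s-1}=QV_s^\top-U_s. \tag{6}$$

Splitting $A^{s-r}$ by $\Pi$ also gives, for $s\le t$,

$$\operatorname{Cov}(z_s,b_t)=\sum_{r=1}^sA^{s-r}QV_r^\top=sU_s+D_s+O(\lambda^s). \tag{7}$$

In the pure model at time $n$, split the uploads into scalar readings with rows $h_i\in\mathcal H$ and ages $a_i=n-s_i\in[0,n-1]$. For a target $u^\top b_n$ and an estimator $\sum_ic_iy_i$, define the *flux* and *risk*

$$F(a)=u-\sum_{a_i\le a}c_ih_i,\qquad R(c)=\sum_{a=0}^{n-1}\|F(a)\|^2+\|c\|_2^2. \tag{8}$$

The estimation error is $\sum_{s}F(n-s)^\top(b_s-b_{s-1})-\sum_ic_i\xi_i$, so $R(c)$ is its variance. Let $P_n^\circ$ be the pure model's posterior covariance with unrounded timestamps. Let $P^{[n]}$ be the posterior covariance of $z_n$ under (1), given the received uploads with $s_i\le n$.

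Each lower bound uses a fixed *timely batch* followed by a *late batch*. The symbol $\mathsf M$ denotes the memory between the batches together with the server's coins. The coins are independent of all data, so $\mathsf M$ carries at most $S\ln2$ nats about the data, also conditionally. Since $S_\rho(T)$ is nondecreasing, we may round $T$ down to a convenient multiple.

## B PROOFS

### B.1 PRELIMINARIES

**Lemma 1 (Test Paths).** *If a Gaussian vector has precision form $\mathcal E$, then every linear functional $\theta$ satisfies*

$$\operatorname{Var}\theta=\max_\zeta\{2\theta(\zeta)-\mathcal E(\zeta)\}=\max_{\zeta\ne0}\theta(\zeta)^2/\mathcal E(\zeta).$$

*The first maximum is attained at the covariance of the vector with $\theta$. Conditioning on an exact linear reading restricts $\zeta$ to its kernel. Conditioning on a reading with unit noise adds its square to $\mathcal E$.*

*Proof.* Complete the square and optimize over the scale of $\zeta$. The last two statements follow from the Gaussian density. ∎

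For the path $(z_1,\dots,z_n)$ given the uploads up to time $n$, the form is

$$\mathcal E(\zeta)=\sum_{s=1}^n\|\zeta_s-A\zeta_{s-1}\|_{Q^{-1}}^2+\sum_i\|C_{m_i}\zeta_{s_i}\|^2,\qquad\zeta_0=0. \tag{9}$$

**Lemma 2 (Bounded Projections; Aharoni et al., Meshulam).** $\Lambda<\infty$.

*Proof.* Let $\vartheta\in(0,1]$ be the least nonzero distance from a vector $h/\|h\|$ to a subspace spanned by members of $\mathcal H$. Suppose the normals of a sequence of projections span a space $W$ of dimension $r$. We claim that the product $L$ of their linear parts satisfies $\|L|_W\|^2\le1-\vartheta^{2r-2}$.

The case $r=1$ is immediate. For $r>1$, discard all factors after the normals first span $W$. Then $L=PL'$, where $P$ projects onto $h^\perp$ and the normals of $L'$ span a hyperplane $W'$ of $W$. The unit normal to $W'$ in $W$ has inner product at least $\vartheta$ in absolute value with $h/\|h\|$. By Bessel's inequality, each $x\in W\cap h^\perp$ therefore has a component of norm at least $\vartheta\|x\|$ in $W'$. Induction gives $\|L'^\top x\|^2\le(1-\vartheta^{2r-4}\vartheta^2)\|x\|^2$. This proves the claim for $L^\top$, and hence for $L$.

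Let $\Lambda_r$ be the radius over sequences whose normals span at most $r$ dimensions, so $\Lambda_0=0$. Cut a sequence with $r$-dimensional span $W$ into consecutive minimal runs spanning $W$, followed by a remainder. Each piece maps $0$ to a point of $W$ of norm at most $\Lambda_{r-1}+\max_{h\ne0}\|h\|^{-1}$. Each complete run contracts $W$ by a fixed factor below one. A geometric series now gives $\Lambda_r<\infty$. ∎

**Lemma 3 (One Late Upload).** *Let the timely data $Y$, scalars $Y_1,\dots,Y_n$ and a vector $\mathsf V$ be jointly Gaussian. Let a vector $\mathsf U$ and scalars $\theta_1,\dots,\theta_n$ be linear functions of $\mathsf V$. Suppose the $Y_j$ are independent and nondegenerate given $\mathsf V$, and $n\ge S$. Then, for some $j$, every estimator of $\theta_j$ from $(\mathsf M,Y_j)$ has mean squared error at least*

$$\frac14\operatorname{Var}(\theta_j\mid Y,\mathsf U)\,\frac{\operatorname{Var}(Y_j\mid\mathsf V)}{\operatorname{Var}(Y_j\mid\mathsf U)}.$$

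*Proof.* Conditional independence gives $\sum_jI(\mathsf M;Y_j\mid\mathsf V)\le S\ln2$. Choose $j$ whose term is at most $\ln2$. Then

$$\begin{aligned}h(\theta_j\mid\mathsf M,Y_j,\mathsf U)&=h(\theta_j\mid\mathsf M,\mathsf U)-I(\theta_j;Y_j\mid\mathsf M,\mathsf U)\\&\ge h(\theta_j\mid Y,\mathsf U)-I(\mathsf V,\mathsf M;Y_j\mid\mathsf U)\\&\ge h(\theta_j\mid Y,\mathsf U)-I(\mathsf V;Y_j\mid\mathsf U)-\ln2.\end{aligned}$$

Insert the Gaussian formulas, and use that conditional entropy $h$ forces mean squared error at least $e^{2h}/(2\pi e)$. ∎

### B.2 PROOF OF THEOREM 1

By linearity, assume $\|y\|_\infty\le1$. Let $\mathcal K$ be the closed convex hull of the reachable points. It contains $0$ and lies in the ball of radius $\Lambda$, which is finite by Lemma 2. Every allowed projection is affine, so it maps $\mathcal K$ into itself.

Let $\pi$ be the nearest-point map onto $\mathcal K$, and put $p=\pi(x)$. For $h_i\ne0$, the point $p'=p-(h_i^\top p-y_i)h_i/\|h_i\|^2$ lies in $\mathcal K$. Thus $\langle x-p,p'-p\rangle\le0$, which says

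$$(h_i^\top p-y_i)(h_i^\top x-h_i^\top p)\ge0.$$

It follows that $|h_i^\top\pi(x)-y_i|\le|h_i^\top x-y_i|$.

The posterior mean path is the unique minimizer, with $X_0=0$, of

$$\sum_s\|X_s-X_{s-1}\|^2+\sum_i(h_i^\top X_{s_i}-y_i)^2.$$

Since $\pi$ is nonexpansive, replacing each $X_s$ by $\pi(X_s)$ increases no term. Hence the minimizer lies in $\mathcal K$.

For sharpness, let the gap before a reading tend to infinity. The Kalman gain then tends to $h/\|h\|^2$, so the update tends to the projection onto $\{h^\top x=y\}$. Choosing the gaps successively approximates every reachable point. ∎

### B.3 PROOF OF THEOREM 2(i) AND (iii)

**Lemma 4 (Coefficient Tails).** *The minimizer $c$ of (8) satisfies $\sum_{a_i>a}|c_i|\le\Lambda\|F(a)\|$ for every $a\ge-1$. In particular, $\|c\|_1\le\Lambda\|u\|$.*

*Proof.* Fix the coefficients of ages at most $a$. The remaining ones minimize the risk of estimating $F(a)^\top b_{n-a-1}$ from the older readings. They are therefore the coefficients of its posterior mean. Apply Theorem 1 with $y_i=\operatorname{sign}c_i$. ∎

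**Lemma 5 (Moving Timestamps).** *Let $c$ minimize $R$. Let $R'$ be the risk for new ages $a_i'\in[0,n-1]$ with $|a_i'-a_i|\le a_i/B$, where $B\ge8$. Then $R'(c)\le(1+64\bar\Lambda^2/B)R(c)$.*

*Proof.* Move the readings one at a time. Only those of age at least $8$ move. For $j\ge3$, let $f_j=\min_{0\le a\le2^{j-2}}\|F(a)\|$, where $F$ is the original flux.

Moving a reading with $a_i\in[2^j,2^{j+1})$ changes the current flux by $\pm c_ih_i$ at no more than $2^{j+1}/B$ ages, all at least $2^{j-1}$. Fix $a\le2^{j-2}$. Every reading of original age at most $a$ has current age at most $2^{j-1}$. So at each affected age, the flux before and after the move is $F(a)$ minus a subsum of $\sum_{a_l>a}c_lh_l$. Lemma 4, applied at the best $a$, bounds its norm by $2\bar\Lambda f_j$. Each squared norm thus changes by at most $4\bar\Lambda f_j\|c_ih_i\|$.

Lemma 4 also bounds the sum of $\|c_ih_i\|$ over this age range by $\bar\Lambda f_j$. The total change from the range is at most

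$$\frac{64\bar\Lambda^2}{B}\,2^{j-3}f_j^2\le\frac{64\bar\Lambda^2}{B}\sum_{2^{j-3}<a\le2^{j-2}}\|F(a)\|^2.$$

Sum over those $j$ with $2^j<n$. ∎

Fix $\eta\in(0,1]$ and set $B=\lceil64\bar\Lambda^2/\eta\rceil$. For every cut $n\ge t-J$, the rounded ages satisfy $0\le a_i-\bar a_i\le\bar a_i/B$. Lemma 5 therefore applies in both directions. Writing $\bar c$ for the coefficients of $u^\top\bar b_n$, we obtain

$$\bar P_n\preceq(1+\eta)P_n^\circ,\qquad R(\bar c)\le(1+\eta)\,u^\top\bar P_nu, \tag{10}$$

where $R$ uses the true timestamps.

**Lemma 6 (Validity of the Trend Filter).** *For a suitable $\kappa=O(1/\eta)$, the error $z_n-U_n\bar b_n$ under (1) has covariance at most $\widehat P_n$.*

*Proof.* Let $\|v\|=1$ and $u=U_n^\top v$. Lemma 4 gives $\|\bar c\|_1\lesssim1$. Write $z_s=U_sb_s+(I-\Pi)z_s$ in the target and in every reading. The second summand has bounded variance, so these terms contribute $O(1)$ in $L^2$ to $v^\top(z_n-U_n\bar b_n)$.

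The rest of the error has variance

$$\sum_{s=1}^nF(n-s)^\top V_sQV_s^\top F(n-s)+\|\bar c\|_2^2,$$

where $F$ is the flux of $\bar c$ at the true timestamps. The supremum and total variation of $F$ are $O(1)$, and $V_sQV_s^\top-I$ has bounded partial sums. Summation by parts shows that this variance is $R(\bar c)+O(1)$. By Young's inequality, the total variance is at most $(1+\eta)R(\bar c)+O(1/\eta)$. Now use (10) and (5). ∎

**Lemma 7 (The Bayes Filter Gains Little).** *On every schedule, $U_nP_n^\circ U_n^\top\preceq\rho_0P^{[n]}$. If there is no odometer, then also*

$$U_nP_n^\circ U_n^\top\preceq(1+\eta)P^{[n]}+O(\eta^{-5})I.$$

*Proof.* Let $\|v\|=1$, $u=U_n^\top v$ and $E=u^\top P_n^\circ u$. Let $X$ be the maximizer in Lemma 1 for the pure model, and put $F_s=X_s-X_{s-1}$. With $\sigma_i$ the type of upload $i$,

$$E=u^\top X_n=\sum_s\|F_s\|^2+\sum_i\|H_{\sigma_i}X_{s_i}\|^2. \tag{11}$$

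The test path $\zeta_s=U_sX_s/\rho_0$ has $\mathcal E(\zeta)\le E/\rho_0$ in (9). Hence $v^\top P^{[n]}v\ge E/\rho_0$, which is the first claim.

Now assume there is no odometer. Since $X_s$ is the covariance of $b_s$ with the optimal error, $F_s$ is the optimal flux $F(n-s)$. By Lemma 4, its supremum and total variation are $O(1)$.

*Windows.* Let $\ell\ge4$ be a multiple of $q$. Cut $[n]$ into consecutive windows $W_j$ of length $\ell$, the last possibly shorter. Let $g_j$ be a vector of least norm among $\{F_s:s\in W_j\}$, and put $\omega_j=\max_{s\in W_j}\|F_s-g_j\|$. Then

$$\sum_j\omega_j^2\lesssim1,\qquad\ell\sum_j\|g_j\|^2\le\sum_s\|F_s\|^2+O(\ell). \tag{12}$$

*Frequent types barely see $g_j$.* Let $\mathcal O_j$ consist of the types uploaded at $\sqrt\ell$ or more distinct times in $W_j$. Suppose $\sigma\in\mathcal O_j$ occurs at $\nu$ such times. Form $\lfloor\nu/2\rfloor$ disjoint pairs $s<s'$ of them with $s'-s\ge\lfloor\nu/2\rfloor$. Each pair satisfies

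$$\|H_\sigma g_j\|\le\frac{\|H_\sigma(X_{s'}-X_s)\|}{s'-s}+O(\omega_j).$$

Square and average over the pairs, and then sum over types:

$$\|H_{\mathcal O_j}g_j\|^2\lesssim\ell^{-3/2}\sum_{i:s_i\in W_j}\|H_{\sigma_i}X_{s_i}\|^2+\omega_j^2. \tag{13}$$

*Hiding the motion.* Abbreviate $H=H_{\mathcal O_j}$ and $G=G_{\mathcal O_j}$. Set $x_j=-H^+Gg_j$, where $H^+$ is the pseudoinverse, or $x_j=0$ if $\mathcal O_j$ is empty. Since there is no odometer, the linear map $(I-HH^+)G$ vanishes on $\ker H$. There are finitely many sets of types, so

$$\|x_j\|\lesssim\|g_j\|,\qquad\|Gg_j+Hx_j\|\lesssim\|Hg_j\|. \tag{14}$$

For $s\in W_j$, put $e_s=D_sg_j+U_sx_j$. Let $\delta_s$ be the orthogonal projection of $e_s$ onto the span of the rows of all $C_m$ uploaded with timestamp $s$. Define

$$\zeta_s=U_sX_s+e_s-\delta_s.$$

Then $C_{m_i}\zeta_{s_i}=H_{\sigma_i}X_{s_i}$ for every upload. The data terms of (9) and (11) thus agree exactly, whatever the multiplicities.

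We always have $\|\delta_s\|\lesssim\|g_j\|$. Because the modality family is finite, we also have $\|\delta_s\|\lesssim\max_m\|C_me_s\|$, with the maximum over modalities present at $s$. If all types present at $s$ belong to $\mathcal O_j$, then (14) gives $\|\delta_s\|\lesssim\|H_{\mathcal O_j}g_j\|$. Only $O(\sqrt\ell)$ times in $W_j$ violate this condition. By (11)–(13),

$$\sum_s\|\delta_s\|^2\lesssim\sum_j\Big(\sqrt\ell\,\|g_j\|^2+\ell\,\|H_{\mathcal O_j}g_j\|^2\Big)\lesssim E/\sqrt\ell+\ell. \tag{15}$$

*Energy.* For $s\in W_j$, write $\zeta_s-A\zeta_{s-1}=QV_s^\top g_j+\varrho_s$, with $\delta_0=0$ and $g_0=0$. By (6),

$$\varrho_s=U_s(F_s-g_j)-\delta_s+A\delta_{s-1},$$

except for an additional $O(\|g_j\|+\|g_{j-1}\|)$ at the first time of each window. Equations (12) and (15) give $\sum_s\|\varrho_s\|^2\lesssim E/\sqrt\ell+\ell$.

On a full window, the normalization of $V_s$ gives $\sum_{s\in W_j}\|QV_s^\top g_j\|_{Q^{-1}}^2=\ell\|g_j\|^2$. On the last window, this sum is at most $\ell\|g_j\|^2$. The triangle inequality yields

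$$\mathcal E(\zeta)^{1/2}\le(E+O(\ell))^{1/2}+O\big((E/\sqrt\ell+\ell)^{1/2}\big).$$

Also $v^\top\zeta_n=E+O(1)$. Lemma 1 and Young's inequality now give

$$v^\top P^{[n]}v\ge(1-O(\ell^{-1/4}))E-O(\ell^{5/4}).$$

Take $\ell$ of order $\eta^{-4}$ with a sufficiently large constant. ∎

*Completion of the proof.* By (5), (10) and Lemma 7,

$$\widehat P_n\preceq\rho_1P^{[n]}+\kappa_1I,\qquad\kappa_1=O(\eta^{-5}), \tag{16}$$

where $\rho_1=(1+\eta)^4$ if there is no odometer, and $\rho_1=(1+\eta)^3\rho_0$ in general. Averaging over the cuts removes the additive term, as follows.

Fix $v$ and $t>J$, and put $E_*=v^\top P_tv$. Given vector coefficients $c_i$ for the uploads after the cut $n$, define for $r>n$

$$\Phi_r=(A^{t-r})^\top v-\sum_{s_i\ge r}(A^{s_i-r})^\top C_{m_i}^\top c_i.$$

A Kalman filter started with covariance $P$ has nominal risk

$$\min_c\Big\{\|A^\top\Phi_{n+1}\|_P^2+\sum_{r=n+1}^t\|\Phi_r\|_Q^2+\sum_{s_i>n}\|c_i\|^2\Big\}. \tag{17}$$

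The initial error is independent of all later noise. By Lemma 6, the actual risk of our filter is therefore at most (17) with $P=\widehat P_n$.

For $P=P^{[n]}$, the minimum is $E_*$, attained at the Bayes coefficients. The resulting $\Phi_r^*$ is the coefficient of $w_r$ in the Bayes error. It does not depend on $n$, and $\sum_r\|\Phi_r^*\|_Q^2\le E_*$. Substituting the Bayes coefficients and using (16), the filter started at $n$ has risk at most

$$\rho_1E_*+O(\kappa_1)\|\Phi_{n+1}^*\|_Q^2.$$

By convexity, the average of the $J$ filters has risk at most $(\rho_1+O(\kappa_1/J))E_*$. A choice $J=O(\eta^{-6})$ makes this at most $(\rho_1+\eta)E_*$. Take $\eta=\epsilon/10$ for (i) and $\eta=1/10$ for (iii). Both choices leave slack.

*Bits.* There are $O(T^2)$ scalar readings, each of variance $O(T)$. Clip each at $\pm T^2$ and round it to a multiple of $T^{-3}$. Every register then needs $O(\log T)$ bits, and the total expected squared perturbation is $O(T^{-4})$. The estimate of $v^\top z_t$ is linear in the readings. The squared norm of its coefficient vector is at most its risk, because the measurement noise is white. By Cauchy–Schwarz, quantization multiplies the root risk by at most $1+O(T^{-2})$, which the slack absorbs for large $T$. ∎

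### B.4 PROOF OF THEOREM 2(ii)

Let $\mathcal O$ be an odometer. There are vectors $g,\gamma$ with

$$H_{\mathcal O}g=0,\qquad\gamma^\top H_{\mathcal O}=0,\qquad\gamma^\top G_{\mathcal O}g\ne0.$$

Assume $q\mid T$. The target is $\theta=g^\top b_T$, a linear function of $z_T$ with variance $O(T)$.

*Many readings matter.* Choose $q$-periodic matrices $L_s$ of full row rank, possibly empty, with $L_p^\top L_p=\sum_{m:(m,p)\in\mathcal O}C_m^\top C_m$. Let $x=(L_sz_s)_{s\le T}$, and define

$$\Sigma=\operatorname{Cov}(x),\qquad\phi=\operatorname{Cov}(x,\theta),\qquad c^*=\Sigma^{-1}\phi.$$

The precision matrix of the state path has norm at most $(1+\|A\|)^2\|Q^{-1}\|$. Hence $\|\Sigma^{-1}\|\lesssim1$ and $\|c^*\|^2\lesssim c^{*\top}\Sigma c^*\le\operatorname{Var}\theta\lesssim T$. Since $L_sU_sg=0$, (7) gives $\|\phi_s\|\lesssim1$.

Consider the following linear function of $x$:

$$\Psi=\sum_{j=0}^{T/q-1}\ \sum_{(m,p)\in\mathcal O}\gamma_{m,p}^\top C_mz_{qj+p}.$$

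By (7), $\operatorname{Cov}(\Psi,\theta)=(T/q)\gamma^\top G_{\mathcal O}g+O(1)$. For $r\le qj$, the coefficient of $w_r$ in the $j$th summand is

$$\gamma^\top H_{\mathcal O}V_r+O(\lambda^{qj-r})=O(\lambda^{qj-r}).$$

It is bounded for $qj<r\le qj+q$ and zero for larger $r$. Each $w_r$ thus has a bounded coefficient in $\Psi$, so $\operatorname{Var}\Psi\lesssim T$. For large $T$,

$$\langle\phi,c^*\rangle=\phi^\top\Sigma^{-1}\phi\ge\frac{\operatorname{Cov}(\Psi,\theta)^2}{\operatorname{Var}\Psi}\gtrsim T.$$

Any set of at most $4S$ times contributes $O(\sqrt{ST})$ to this inner product. Suppose $S\le\beta T$ for a small enough constant $\beta>0$. Then Cauchy–Schwarz gives

$$\sum_{s\notin\mathcal B}\|c_s^*\|^2\gtrsim T\qquad\text{whenever }|\mathcal B|\le4S. \tag{18}$$

*The schedules.* The timely batch contains $K$ copies of each type in $\mathcal O$ at every time of its phase, where $K$ is a constant chosen below. Its sufficient statistic is $x+K^{-1/2}\xi$ with $\xi$ standard Gaussian. For a set $Z\subseteq[T]$, the late batch contains $K$ further copies at the times in $Z$.

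Let $\mathsf U$ collect the state path, the timely noise orthogonal to $\xi$, and the noise of all possible late uploads. It is independent of $\xi$. Put $\Gamma=\mathbb E\operatorname{Cov}(\xi\mid\mathsf M,\mathsf U)$, which does not depend on $Z$. We have $0\preceq\Gamma\preceq I$, and the Gaussian maximum-entropy bound gives

$$\operatorname{tr}(I-\Gamma)\le-\ln\det\Gamma\le2I(\xi;\mathsf M\mid\mathsf U)\le2S.$$

So the diagonal block $\Gamma_{ss}$ is at least $\frac12I$ for all but $4S$ times.

*Excess risk.* Let $N_Z$ be the diagonal matrix equal to $1/2$ at times in $Z$ and to $1$ elsewhere. After both batches, the averaged readings have noise covariance $N_Z/K$. Their Bayes coefficients are $c_Z=(\Sigma+N_Z/K)^{-1}\phi$, and

$$\|c_Z-c^*\|=K^{-1}\|(\Sigma+N_Z/K)^{-1}N_Zc^*\|\lesssim\sqrt T/K.$$

The Bayes estimate equals $K^{-1/2}(N_Zc_Z)^\top\xi$ plus a function of $\mathsf U$. The server's estimate is a function of $(\mathsf M,\mathsf U)$, and its excess risk is its mean squared distance from the Bayes estimate. This excess is therefore at least

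$$K^{-1}\|N_Zc_Z\|_\Gamma^2\ge K^{-1}\Big(\tfrac12\|N_Zc^*\|_\Gamma^2-O(T/K^2)\Big).$$

For uniformly random $Z$, the multipliers in $N_Z$ are independent across times, with variance $1/16$. By (18),

$$\mathbb E_Z\|N_Zc^*\|_\Gamma^2\ge\frac1{16}\sum_sc_s^{*\top}\Gamma_{ss}c_s^*\gtrsim T.$$

None of these constants depends on $K$. For a large fixed $K$, some $Z$ thus forces excess risk $\Omega(T)$. The Bayes risk is at most $\operatorname{Var}\theta=O(T)$, so (2) fails for $\rho=1+\epsilon_0$ with a fixed $\epsilon_0>0$. ∎

### B.5 PROOF OF THEOREM 3

*Part (i).* Let $q$ be the order of the root of unity. Then $A^q$ has a Jordan block of size $r$ at $1$. Choose a real vector $f$ such that the rows $f^\top(A^q-I)^l$ are independent for $0\le l<r$ and zero for $l=r$. The variables $p_s^l=f^\top(A^q-I)^lz_{qs}$ form a Markov system

$$p_s^l=p_{s-1}^l+p_{s-1}^{l+1}+\text{noise}\qquad(0\le l<r,\quad p^r=0),$$

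with positive definite noise covariance. The two modalities read $p^0$ and $p^1$. Measure time in units of $q$, and take $T=2q\tau$.

The timely batch reads $p_s^1$ for $\tau\le s<2\tau$. Put $n=\max\{S,1\}$ and $\Delta=\lfloor\tau/(2n)\rfloor$, and suppose first that $\Delta\ge2r$. Place grid points at $\tau+2\Delta j$ for $0\le j\le n$. The late upload $Y_j$ reads $p^0$ at the midpoint of cell $j$. The target is $\theta=p_{2\tau}^0$. Adding the timely readings from that midpoint onward to $Y_j$ estimates $\theta$ with risk $O(\tau)$.

Apply Lemma 3 with $\mathsf U$ trivial and $\mathsf V$ the states $p$ at the grid points and at $2\tau$. The Markov property gives conditional independence, and $\operatorname{Var}Y_j\lesssim\tau^{2r-1}$.

For the other two variances, use Lemma 1 with test paths whose $l$th coordinate is the $l$th forward difference of coordinate zero. Only the $r$th difference contributes to the energy.

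- A smooth bump of height one, supported in the middle half of cell $j$, vanishes on $\mathsf V$ and has energy $O(\Delta^{1-2r})$. Thus $\operatorname{Var}(Y_j\mid\mathsf V)\gtrsim\Delta^{2r-1}$.
- A smooth step from $0$ to $1$ within $[\tau/4,\tau/2]$ is invisible to the timely batch and has energy $O(\tau^{1-2r})$. Thus $\operatorname{Var}(\theta\mid Y)\gtrsim\tau^{2r-1}$.

Some schedule therefore forces risk $\Omega(\Delta^{2r-1})$. For a $\rho$-optimal server, this implies $\Delta\lesssim(\rho\tau)^{1/(2r-1)}$. The same bound holds trivially when $\Delta<2r$. Hence $n\gtrsim\tau(\rho\tau)^{-1/(2r-1)}$.

*Part (ii).* Let $f^\top A=e^{2\pi\mathrm i\alpha}f^\top$ with $\alpha$ irrational. The real and imaginary parts of $f$ are linearly independent. Therefore

$$b_s^1+\mathrm i\,b_s^2:=e^{-2\pi\mathrm i\alpha s}f^\top z_s$$

defines a planar process whose independent increments have covariances bounded above and below by constant multiples of $I$. The modality $\operatorname{Re}f^\top$ reads $b_s^1\cos\varphi_s-b_s^2\sin\varphi_s$, where $\varphi_s=2\pi\alpha s$.

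Let $N'<N$ be consecutive continued-fraction denominators of $\alpha$, and write $\|\cdot\|_{\mathbb Z}$ for distance to the integers. Then $1/(2N)\le\|N'\alpha\|_{\mathbb Z}\le1/N$. Moreover, $\alpha$ is within $N^{-2}$ of a reduced fraction with denominator $N$. So any $N$ consecutive integers contain an $s$ with $\|s\alpha\|_{\mathbb Z}\le2/N$.

Fix an integer $\mu\ge3$, take $N\ge\mu$ large, and set

$$T=\mu^2N^3,\qquad n=\lfloor N/\mu\rfloor,\qquad\Delta=\mu N^2,\qquad t_j=T-3\Delta(n-j)\quad(0\le j\le n).$$

Constants below do not depend on $\mu$. Note that $t_0\ge T/2$. In the middle third of $[t_{j-1},t_j]$, choose times $s_j$ and $s_j+N'$ with $\|s_j\alpha\|_{\mathbb Z}\le2/N$. The timely batch consists of the readings at all $s_j$. The late upload $Y_j$ is the reading at $s_j+N'$. The target is $\theta=b_T^2$.

The two readings in cell $j$ have directions at angle $\Theta(1/N)$, and the drift between them has variance $O(N)$. Solving the two linear equations estimates $b_{s_j}$ with risk $O(N^3)$. Since $T-s_j\le3N^3$, the Bayes risk for $\theta$ is $O(N^3)$.

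Suppose $S\le n$. Apply Lemma 3 with $\mathsf V=(b_{t_j})_{j=0}^n$ and $\mathsf U=(b_{t_j}^1)_{j=0}^n$. A tent-shaped test path gives $\operatorname{Var}(Y_j\mid\mathsf V)\gtrsim\Delta$. Subtracting $b_{t_{j-1}}^1\cos\varphi_{s_j+N'}$ from $Y_j$ gives

$$\operatorname{Var}(Y_j\mid\mathsf U)\lesssim\Delta+T/N^2\lesssim\Delta.$$

For the remaining variance, let $\zeta^2$ rise linearly from $0$ to $1$ on $[0,t_0]$ and then stay constant. Let $\zeta^1$ be piecewise linear, zero on $[0,t_0]$ and at every $t_j$, and equal to $\tan\varphi_{s_j}$ at $s_j$. This path is invisible to $(Y,\mathsf U)$. Its energy is

$$O\big(1/T+n/(N^2\Delta)\big)=O(1/T).$$

Thus $\operatorname{Var}(\theta\mid Y,\mathsf U)\gtrsim T$, and some schedule forces risk $\Omega(\mu^2N^3)$. Choosing $\mu$ large in terms of $\rho$ contradicts (2). Therefore $S_\rho(T)>n=\Omega_\rho(T^{1/3})$.

Every non-tame $A$ falls under (i) or (ii). Together with Theorem 2(iii), this proves the equivalence. ∎

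### B.6 PROOF OF THEOREM 4

*Upper bound.* If $A=I$, take $U_s=Q^{1/2}$, so that the pure model is exact. Use bins with $J=0$ and output $Q^{1/2}\bar b_t$. By (10), this is $(1+\eta)^2$-optimal. Set $\eta=\epsilon/3$.

*The radius.* The two normals meet at angle $\varphi=\arctan\delta$. Consecutive projections with the same normal collapse into the last one, so we may assume that the normals alternate. After a projection, the coordinate along its normal has magnitude at most one. The tangential coordinates of successive points satisfy $|x'|\le|x|\cos\varphi+\sin\varphi$. They therefore never exceed $\cot(\varphi/2)=O(1/\delta)$ in magnitude. Conversely, alternating projections onto $\{x_1=0\}$ and $\{x_1+\delta x_2=1\}$ converge to a point of norm $1/\delta$. Thus $\bar\Lambda=\Theta(1/\delta)$.

*Lower bound.* The timely batch reads $z_s^1$ at all times. Define grid ages by

$$\alpha_0=\lceil T^{1/3}\rceil,\qquad\Delta_j=\lceil64\epsilon\delta^2\alpha_j\rceil,\qquad\alpha_{j+1}=\alpha_j+2\Delta_j,$$

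stopping before they exceed $T^{2/3}$. For large $T$, there are $n=\Omega(\delta^{-2}\epsilon^{-1}\log T)$ cells. The midpoint of cell $j$ has age $a_j=\alpha_j+\Delta_j\le2\alpha_j$ and timestamp $s_j=T-a_j$. The late upload $Y_j$ reads $z^1+\delta z^2$ at $s_j$. Subtracting the timely reading at $s_j$ shows that the Bayes risk for $z_T^2$ is at most $a_j+2/\delta^2$.

Suppose $S\le n$. Apply Lemma 3 with $\theta_j=z_{s_j}^2$. Let $\mathsf U$ be the values of $z^1$ at the grid ages, and let $\mathsf V$ consist of $\mathsf U$ and the whole path $z^2$. For large $T$,

$$\operatorname{Var}(\theta_j\mid Y,\mathsf U)=s_j,\qquad\operatorname{Var}(Y_j\mid\mathsf V)=\tfrac12\Delta_j+1,\qquad\operatorname{Var}(Y_j\mid\mathsf U)\le2\delta^2s_j.$$

For some $j$, every estimate of $\theta_j$ therefore has risk at least $\Delta_j/(16\delta^2)\ge2\epsilon a_j$. The increment $z_T^2-\theta_j$ has variance $a_j$ and is independent of $\theta_j$ and all uploads. So the server's risk for $z_T^2$ is at least $(1+2\epsilon)a_j$. Since $a_j\ge T^{1/3}$, this exceeds $(1+\epsilon)(a_j+2/\delta^2)$ for large $T$. Hence $S_{1+\epsilon}(T)>n$. ∎
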